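# Switched Adjoint Sampling: Global Convergence of On-Policy Diffusion Samplers with Dimension-Free Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjoint Sampling and related methods train a diffusion sampler for an unnormalized density by repeated least-squares regression on the sampler's own outputs. The target is a fixed point of this iteration, but uniqueness and convergence have been open. We prove both for samplers started from a point, provided that the energy-gradient label is used on a final time window and the Brownian-bridge label is used before it. The potential may be the sum of a function with Lipschitz gradient and a Lipschitz function. It need not be convex, and the window length does not depend on the dimension. The iterates converge to the target from every initial law with finite Rényi divergence of order four. Under a Poincaré or log-Sobolev inequality the convergence is linear, with a dimension-free rate. For a strongly log-concave target with condition number $\kappa$, the divergence halves every $O(\kappa)$ rounds. We also bound the effect of inexact rounds. Gaussian examples show that the window length and the rate have the correct order in the smoothness and log-Sobolev constants. The proof builds a supermartingale from the Rényi divergence between two endpoint posteriors.

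## 1 Introduction

A diffusion sampler represents a density $\pi\propto e^{-V}$ on $\mathbb R^d$ as the terminal law of
$$
\mathrm dY_t=u(t,Y_t)\,\mathrm dt+\mathrm dB_t,\qquad Y_0=0,\qquad 0\le t\le1. \tag{1.1}
$$
The drift must be learned from $V$, without samples of $\pi$. Adjoint Sampling (Havens et al., 2025) does this by a fixed-point iteration. It draws an endpoint $X_1$ from the current sampler, whose law we call $p$, and joins it to the origin by a Brownian bridge $X_t$. It then regresses $X_1-\nabla V(X_1)$ on $X_t$. The population solution is
$$
u(t,x)=\mathbb E^{p}\big[X_1-\nabla V(X_1)\mid X_t=x\big], \tag{1.2}
$$
and (1.1) with this drift is the next sampler. The method uses no importance weights, no accept–reject step, and no differentiation through the simulation.

If $p=\pi$, then (1.2) is the Föllmer drift of $\pi$, so $\pi$ is a fixed point. Blessing et al. (2026) place Adjoint Sampling in a general family of such iterations. In their Section 5 they leave open both convergence guarantees and conditions for existence and uniqueness of the solution.

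The difficulty is distribution shift. The map from $p$ to the next law is nonlinear, and the regression loss changes in every round. The drift is a conditional mean under the old law, while the new process may visit regions that the old bridges almost never reach. A bound averaged over the training distribution therefore does not control the new sampler.

We answer both questions for samplers started from a point, with one choice of regression labels. The label in (1.2) is kept on a final window $[1-\delta,1]$, and the ordinary bridge-matching label is used before it. We call the result Switched Adjoint Sampling. The switch requires no additional evaluations of $\nabla V$, and $\delta=1$ is the original method. Some restriction on $\delta$ is necessary, since the iteration otherwise diverges even for Gaussian targets.

Our main estimate compares one round with Gaussian smoothing. Write $\mathsf R_4$ for the Rényi divergence of order four, $\gamma_h=\mathcal N(0,hI_d)$, and $h=\delta/(1-\delta)$. One round maps $p$ to a law $\mathcal Tp$ with
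$$
\mathsf R_4(\mathcal Tp\|\pi)\le\frac{39}{40}\,\mathsf R_4(p*\gamma_h\|\pi*\gamma_h)+\frac1{40}\,\mathsf R_4(p\|\pi). \tag{1.3}
$$
This inequality needs neither smoothness of $p$ nor closeness of $p$ to $\pi$. It reduces the nonlinear iteration to known properties of the heat flow.

### 1.1 Contributions

- **Uniqueness and global convergence.** Suppose that $V$ is the sum of a function with Lipschitz gradient and a Lipschitz function, and that $\pi$ has a finite fourth moment. For a dimension-free window length, $\pi$ is the only fixed point with finite $\mathsf R_4$, and it attracts every law with finite $\mathsf R_4$.

- **Dimension-free linear rates.** Under a log-Sobolev inequality with constant $\alpha$, each round contracts $\mathsf R_4$ by a factor $1-\Omega(\min\{\alpha\delta,1\})$. An analogous bound holds under a Poincaré inequality. Regression and simulation errors measured in Rényi divergence do not accumulate over rounds.

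- **Matching examples.** For Gaussian targets, a window longer than ours by a universal factor can cause divergence, and the contraction rate cannot be improved by more than a universal factor.

### 1.2 Related Work

**Diffusion samplers.** Föllmer (1985) represented a distribution as the terminal law of (1.1); see also Lehec (2013). Tzen and Raginsky (2019) and Huang et al. (2021) studied this representation as a sampling method. Zhang and Chen (2022) learned the drift by minimizing a stochastic control cost. Given samples, the drift can instead be learned by bridge matching (Peluchetti, 2023; Shi et al., 2023). Jiao et al. (2026) use weighted bridge regression to learn exponential tilts of a policy. Identity (2.4) below, which writes a Doob drift correction as a difference of posterior means, appears in their analysis.

**On-policy regression.** Adjoint Sampling builds on Adjoint Matching (Domingo-Enrich et al., 2024). Havens et al. (2025, Appendix C.2) show that a fixed point is optimal if it is also invariant under reciprocal projection, that is, if its bridges are already Brownian. Our uniqueness theorem does not assume this property. Liu et al. (2025) and Blessing et al. (2026) allow general source distributions. Flow Sampling has the same regression target as Adjoint Sampling when it uses Brownian bridges (Havens et al., 2026).

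The idea of combining denoising labels and target-score labels according to the noise level is due to De Bortoli et al. (2024). Our switch is one such combination. Our contribution is the convergence theory for the iteration that it generates.

**Rényi analysis of sampling.** Vempala and Wibisono (2019) used Rényi divergence and hypercontractivity to analyze Langevin algorithms. Chen et al. (2022) analyzed the proximal sampler of Lee et al. (2021) through simultaneous heat flow, and Lemma 5.3 follows their computation. The proximal sampler is a fixed Markov kernel that requires samples from posteriors of $\pi$. The iteration studied here sees only posteriors of its current, incorrect law. We control the difference by a Bellman-function argument in the style of Burkholder (1984).

*Table 1: Guarantees for related iterations.*

| Reference | Iteration | Guarantee |
|---|---|---|
| Havens et al. (2025) | On-policy regression | A fixed point with Brownian bridges is optimal |
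| Blessing et al. (2026) | On-policy regression, general source | Target is a fixed point; uniqueness and convergence left open |
| Chen et al. (2022) | Markov chain with an exact posterior oracle | Linear convergence under isoperimetry |
| This paper | On-policy regression, switched labels | Uniqueness and global convergence; linear rates under isoperimetry |

### 1.3 Outline

Section 2 fixes notation and recalls the Föllmer process. Section 3 defines the iteration, and Section 4 states the guarantees. Section 5 describes the proofs and states the main lemmas. Section 6 gives the Gaussian examples, and Section 7 concludes. The appendix contains all proofs.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\operatorname{mean}(\mu)$ for the mean of a probability measure $\mu$. Total variation is $\mathrm{TV}(\mu,\mu')=\sup_E|\mu(E)-\mu'(E)|$. The Wasserstein distance $\mathcal W_1(\mu,\mu')$ is the supremum of $\int g\,\mathrm d(\mu-\mu')$ over $1$-Lipschitz functions $g$. We express the target as
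$$
\pi(\mathrm dz)=e^{F(z)}\gamma_1(\mathrm dz),\qquad\text{so that}\qquad \nabla F(z)=z-\nabla V(z).
$$

### 2.2 Rényi Divergence and Functional Inequalities

For $q>1$ and $p\ll\pi$, define
$$
\mathsf R_q(p\|\pi)=\frac1{q-1}\log\int\Big(\frac{\mathrm dp}{\mathrm d\pi}\Big)^q\mathrm d\pi,
$$
and set $\mathsf R_q=\infty$ otherwise. This quantity is nondecreasing in $q$, dominates $\mathrm{KL}(p\|\pi)$, and satisfies the data-processing inequality. Also, $\chi^2=e^{\mathsf R_2}-1$. Let
$$
\mathcal D=\{p:\mathsf R_4(p\|\pi)<\infty\}.
$$

The measure $\pi$ satisfies the Poincaré inequality $\mathrm{PI}(\alpha)$ if $\operatorname{Var}_\pi(g)\le\alpha^{-1}\int|\nabla g|^2\mathrm d\pi$ for all bounded smooth $g$. It satisfies the log-Sobolev inequality $\mathrm{LSI}(\alpha)$ if $\operatorname{Ent}_\pi(g^2)\le2\alpha^{-1}\int|\nabla g|^2\mathrm d\pi$ for all such $g$.

### 2.3 Föllmer Process and Endpoint Posteriors

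Let $p$ have a finite second moment. Let $\mathbb P^p$ be the law of $X_t=tX_1+\widetilde B_t$, where $X_1\sim p$ and $\widetilde B$ is an independent standard Brownian bridge. Let $(\mathcal F_t)$ be the natural filtration of $X$. For $t<1$, the conditional law of $X_1$ given $\mathcal F_t$ is $p_{t,X_t}$, where
$$
p_{t,x}(\mathrm dz)\propto\exp\Big(\frac{x\cdot z}{1-t}-\frac{t|z|^2}{2(1-t)}\Big)\,p(\mathrm dz). \tag{2.1}
$$
At $t=0$ we use only $x=0$. Under $\mathbb P^p$, the process $X$ solves (1.1) with the Föllmer drift
$$
b_p(t,x)=\frac{\operatorname{mean}(p_{t,x})-x}{1-t}. \tag{2.2}
$$
For the target, (2.1) and integration by parts give
$$
\pi_{t,x}(\mathrm dz)\propto\exp\Big(F(z)-\frac{|z-x|^2}{2(1-t)}\Big)\mathrm dz,
\qquad b_\pi(t,x)=\int\nabla F\,\mathrm d\pi_{t,x}. \tag{2.3}
$$

For a nonzero, nonnegative $g\in L^1(\pi)$, put $g_t(x)=\int g\,\mathrm d\pi_{t,x}$. By (2.1), this function is positive and smooth on $(0,1)\times\mathbb R^d$.

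Suppose that $p=r\pi$. The laws $\mathbb P^p$ and $\mathbb P^\pi$ have the same bridges, so the density of $\mathbb P^p$ with respect to $\mathbb P^\pi$ on $\mathcal F_t$ is $r_t(X_t)$. Moreover,
$$
\frac{\mathrm dp_{t,x}}{\mathrm d\pi_{t,x}}=\frac r{r_t(x)},\qquad
\nabla\log r_t(x)=\frac{\operatorname{mean}(p_{t,x})-\operatorname{mean}(\pi_{t,x})}{1-t}=(b_p-b_\pi)(t,x). \tag{2.4}
$$
The second identity follows by differentiating (2.1); see Jiao et al. (2026, Appendix B.3).

## 3 Method

### 3.1 Switched Regression Labels

Fix $\delta\in(0,1]$ and put $t_0=1-\delta$. The regression label is
$$
\xi_t=\begin{cases}(X_1-X_t)/(1-t),&0\le t<t_0,\\ \nabla F(X_1),&t_0\le t<1.\end{cases} \tag{3.1}
$$
By (2.2) and (2.3), both labels have conditional mean $b_\pi$ when $X_1\sim\pi$. They differ when $X_1$ has another law.

The population loss $\mathbb E^p\int_0^1|u(t,X_t)-\xi_t|^2\mathrm dt$ is minimized by
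$$
u_p(t,x)=\begin{cases}b_p(t,x),&0\le t<t_0,\\ \int\nabla F\,\mathrm dp_{t,x},&t_0\le t<1.\end{cases} \tag{3.2}
$$

### 3.2 The Fixed-Point Iteration

Let $\mathcal Tp$ be the law of $Y_1$ in (1.1) with $u=u_p$. By a solution of (1.1) we mean a weak solution with $\int_0^t|u(s,Y_s)|^2\mathrm ds<\infty$ almost surely for every $t<1$. The population iteration is $p_{k+1}=\mathcal Tp_k$.

> **Algorithm 1: Switched Adjoint Sampling**
>
> **Input:** initial law $p_0$, window length $\delta$, number of rounds $K$.
>
> For $k=0,\dots,K-1$:
> 1. Draw $X_1\sim p_k$, $t\sim\mathrm{Unif}[0,1)$, and $X_t\sim\mathcal N(tX_1,t(1-t)I_d)$.
> 2. Fit a drift by least-squares regression of the label (3.1) on $(t,X_t)$.
> 3. Let $p_{k+1}$ be the terminal law of (1.1) with the fitted drift.
>
> **Output:** the last fitted drift and its terminal law $p_K$.

We use unit noise throughout. Any other deterministic scalar noise schedule reduces to this case by rescaling space and changing time.

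## 4 Theoretical Analysis

### 4.1 One-Round Bound

**Assumption 4.1.** The target has a finite fourth moment, and $F=F_1+F_2$, where $\nabla F_1$ is $\ell$-Lipschitz and $F_2$ is $M$-Lipschitz.

**Assumption 4.2.** The window length satisfies $\delta(\ell+M^2)\le10^{-4}$.

From now on, $\zeta=1/40$ and $h=\delta/(1-\delta)$. When $\delta=1$, we set $h=\infty$ and read every divergence between $p*\gamma_h$ and $\pi*\gamma_h$ as zero.

**Theorem 4.1 (Comparison with Gaussian smoothing).** *Suppose that Assumptions 4.1 and 4.2 hold, and let $p\in\mathcal D$. Then (1.1) with drift $u_p$ has a solution that is unique in law and continuous on $[0,1]$. For every $b\in[4,5]$, with $a=(1-\zeta)b+4\zeta$,*
$$
(a-1)\,\mathsf R_a(\mathcal Tp\|\pi)\le(1-\zeta)(b-1)\,\mathsf R_b(p*\gamma_h\|\pi*\gamma_h)+3\zeta\,\mathsf R_4(p\|\pi). \tag{4.1}
$$
*In particular, (1.3) holds and $\mathcal T$ maps $\mathcal D$ into itself.*

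**Remark 4.1.** Suppose that $V=V_1+V_2$, where $\nabla V_1$ is $L$-Lipschitz and $V_2$ is $M$-Lipschitz. Then the decomposition in Assumption 4.1 holds with $\ell=L+1$. Examples include smooth strongly log-concave targets, finite Gaussian mixtures with a common covariance, and logistic regression posteriors with a Laplace prior. The gradient of $F_2$ is understood almost everywhere.

The moment condition ensures that every $p\in\mathcal D$ has a finite second moment, so the labels are square integrable. An initial law in $\mathcal D$ is always available, because a Gaussian with covariance $sI_d$ and $s<1/(1+\ell)$ has bounded density with respect to $\pi$. We have not optimized the numerical constants.

### 4.2 Uniqueness and Global Convergence

**Theorem 4.2 (Global convergence).** *Suppose that Assumptions 4.1 and 4.2 hold. Let $p_0\in\mathcal D$ and $p_{k+1}=\mathcal Tp_k$. In parts (ii) and (iii), put $\lambda=\min\{\alpha\delta,1/2\}$.*

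*(i) The target is the only fixed point of $\mathcal T$ in $\mathcal D$, and $\mathsf R_3(p_k\|\pi)\to0$.*

*(ii) If $\pi$ satisfies $\mathrm{PI}(\alpha)$, then*
$$
e^{\mathsf R_4(p_k\|\pi)}-1\le(1-\lambda/4)^k\big(e^{\mathsf R_4(p_0\|\pi)}-1\big).
$$

*(iii) If $\pi$ satisfies $\mathrm{LSI}(\alpha)$, then for every $p\in\mathcal D$,*
$$
\mathsf R_{4+\lambda}(\mathcal Tp\|\pi)\le(1-\lambda/14)\,\mathsf R_4(p\|\pi). \tag{4.2}
$$
*Hence $\mathsf R_4(p_k\|\pi)\le(1-\lambda/14)^k\,\mathsf R_4(p_0\|\pi)$.*

**Corollary 4.1 (Strongly log-concave targets).** *Let $\alpha I_d\preceq\nabla^2V\preceq LI_d$ with $\alpha>0$, and rescale so that $L\ge1$. Let $\kappa=L/\alpha$, and let $z_*$ minimize $V$. With $\delta=10^{-4}/L$ and $p_0=\mathcal N(z_*,I_d/L)$,*
$$
\mathsf R_4(p_k\|\pi)\le\frac{d\log\kappa}{2}\,e^{-ck/\kappa},\qquad c=\frac{10^{-4}}{14}.
$$

**Remark 4.2.** Part (i) assumes no isoperimetric inequality. In particular, the iteration recovers the weights of separated modes, although it uses only $\nabla V$ at its own samples. It may do so slowly when $\alpha$ is small.

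If $\ell+M^2\le10^{-4}$, then $\delta=1$ is admissible. In that case (1.3) shows that the original Adjoint Sampling iteration divides $\mathsf R_4$ by at least $40$ in every round, in every dimension.

### 4.3 Inexact Rounds

**Theorem 4.3 (Error propagation).** *Suppose that Assumptions 4.1 and 4.2 hold and that $\pi$ satisfies $\mathrm{LSI}(\alpha)$. Put $\lambda=\min\{\alpha\delta,1/2\}$. Let $p_0\in\mathcal D$, and suppose that $\mathsf R_{14/\lambda}(p_{k+1}\|\mathcal Tp_k)\le\eta$ for every $k$. Then*
$$
\mathsf R_4(p_k\|\pi)\le(1-\lambda/14)^k\,\mathsf R_4(p_0\|\pi)+\frac{19\eta}{\lambda}.
$$
*The hypothesis holds with $\eta=7\varepsilon^2/\lambda$ if $p_{k+1}$ is generated by a drift $\widehat u_k$ with $\int_0^1\sup_x|\widehat u_k(t,x)-u_{p_k}(t,x)|^2\mathrm dt\le\varepsilon^2$.*

**Remark 4.3.** The error term depends on neither $k$ nor $d$. The Rényi hypothesis can include both regression and discretization error. It is stronger than a bound on the mean-square training error.

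## 5 Proof Sketches

### 5.1 Proof Sketch of Theorem 4.1

Write $p=r\pi$ and $\tau=1-t$. Up to time $t_0$, the new sampler has law $\mathbb P^p$. Its divergence from $\mathbb P^\pi$ at that time is exactly the divergence between $p*\gamma_h$ and $\pi*\gamma_h$. It remains to control the drift error on the window. For $t_0\le t<1$, define the following functions of $(t,x)$:
$$
G=u_p-b_\pi,\qquad A=\nabla\log r_t,\qquad W=\log\frac{(r^4)_t}{(r_t)^4},\qquad U=1-e^{-W}.
$$
By (2.4), $W(t,x)=3\,\mathsf R_4(p_{t,x}\|\pi_{t,x})\ge0$.

**Posterior comparison.** On the window, $\pi_{t,x}$ concentrates almost as well as a Gaussian of variance $\tau$. This gives pointwise bounds that use no regularity of $p$.

**Lemma 5.1.** *Suppose that Assumptions 4.1 and 4.2 hold. For $t_0\le t<1$, the distance $\omega=\mathcal W_1(p_{t,x},\pi_{t,x})$ satisfies*
$$
\omega^2\le\tau\Big(\frac34W+3U\Big),\qquad |A|\le\frac\omega\tau,\qquad |G|^2\le2\ell^2\omega^2+8M^2U.
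$$

**A supermartingale.** We evaluate these functions at $(t,X_t)$ under $\mathbb P^\pi$, and let $B$ be the Brownian motion that drives $X$ under this law. The candidate density process of the new sampler is
$$
Z_t=r_{t_0}(X_{t_0})\exp\Big(\int_{t_0}^tG_s\cdot\mathrm dB_s-\frac12\int_{t_0}^t|G_s|^2\mathrm ds\Big),\qquad t_0\le t<1. \tag{5.1}
$$
The moments of $Z$ grow at rate $|G|^2$, which Lemma 5.1 bounds in terms of $W$. However, $W$ may be very large where $p$ has little mass. The next lemma bounds all future growth by the current value of $W$, at every starting point.

**Lemma 5.2.** *Suppose that Assumptions 4.1 and 4.2 hold, and put*
$$
\beta_1(t)=300\ell^2\tau^2,\qquad\beta_2(t)=1200\ell^2\tau^2+200M^2\tau.
$$
*Then $\beta_1+\beta_2\le\zeta$ on $[t_0,1)$. For every $a\in[4,5]$, the process*
$$
S_t=Z_t^a\exp\big(\beta_1(t)W_t+\beta_2(t)U_t\big)
$$
*is a local supermartingale on $[t_0,1)$ under $\mathbb P^\pi$.*

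Since $Z_t^a\le S_t$, the moments of $Z$ are bounded by $\mathbb E^\pi S_{t_0}$. Hölder's inequality then gives (4.1).

### 5.2 Proof Sketch of Theorems 4.2 and 4.3

Without isoperimetry, Theorem 4.1 shows that the decrease caused by smoothing $p_k$ tends to zero. A weak compactness argument then forces $\mathrm dp_k/\mathrm d\pi\to1$. The rates follow from a standard heat-flow estimate.

**Lemma 5.3.** *Let $p=r\pi\in\mathcal D$.*

*(i) If $\pi$ satisfies $\mathrm{LSI}(\alpha)$, then $\|r_{t_0}(X_{t_0})\|_{L^b(\mathbb P^\pi)}\le\|r\|_{L^4(\pi)}$ for $1\le b\le4+3\alpha h$.*

*(ii) If $\pi$ satisfies $\mathrm{PI}(\alpha)$, then*
$$
e^{\mathsf R_4(p*\gamma_h\|\pi*\gamma_h)}-1\le(1+\alpha h)^{-1/2}\big(e^{\mathsf R_4(p\|\pi)}-1\big).
$$

Part (i) and Theorem 4.1 show that the nonlinear map $\mathcal T$ is hypercontractive: it raises the Rényi order from $4$ to $4+\lambda$. This gain pays for the Hölder inequality used to absorb the error in Theorem 4.3.

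## 6 Gaussian Examples

The iteration can be solved exactly for translates of a Gaussian target.

**Proposition 6.1.** *Let $d=1$ and $\pi=\mathcal N(0,1/\alpha)$, so that $\ell=|1-\alpha|$ and $M=0$. For every $\delta\in(0,1]$,*
$$
\mathcal T\,\mathcal N(m,1/\alpha)=\mathcal N(\varrho m,1/\alpha),\qquad
\varrho=1-\alpha\int_{1-\delta}^1\frac{\mathrm dt}{t+\alpha(1-t)}.
$$
*Moreover, $\varrho\ge1-\alpha h$, and $\varrho<-1$ whenever $\delta\ell\ge7$.*

**Window length.** Here $\mathsf R_4(p_k\|\pi)=2\alpha m^2\varrho^{2k}$. If $\delta\ell\ge7$ and $m\ne0$, the iterates diverge. The dependence on $\ell$ in Assumption 4.2 is therefore optimal up to a universal constant.

**Convergence rate.** If $\delta\le1/2$ and $\alpha\delta\le1/4$, then $\varrho^2\ge1-4\alpha\delta$. This matches the order of the rate in Theorem 4.2(iii).

Next take $\pi=\mathcal N(0,1)\otimes\mathcal N(0,1/\kappa)$ with $\kappa>8$. The iteration acts coordinatewise on product laws. Stability of the second coordinate requires $\delta<7/(\kappa-1)$, while the first coordinate has $\varrho=1-\delta$. Every stable choice of $\delta$ thus needs $\Omega(\kappa)$ rounds to halve the divergence from some initial law, matching Corollary 4.1.

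## 7 Conclusion

On-policy bridge regression with switched labels has a unique, globally attracting fixed point in $\mathcal D$ for every target satisfying Assumption 4.1. Under isoperimetry it converges linearly, and neither the window length nor the rate depends on the dimension. These results all follow from one comparison between a regression round and Gaussian smoothing.

The analysis has three limits. It treats a point source, whereas Blessing et al. (2026) also allow general sources. For the unswitched label it gives convergence only when $\ell+M^2$ is small; that iteration can diverge when $\ell\ge7$, and we do not determine its behavior in between. Finally, Theorem 4.3 does not give a sample-complexity bound from mean-square regression error alone.

# Appendix

Appendix A proves the one-round bound. Appendix B proves the convergence and error bounds, and Appendix C treats the Gaussian examples. Appendix D states the classical results used in the proofs.

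## A Proofs for the One-Round Bound

### A.1 Proof of Lemma 5.1

Fix $(t,x)$, and put $\nu=\tau/(1-\ell\tau)$ and $m=M\sqrt\nu$. Since $\tau\le\delta$, Assumption 4.2 gives $\nu\le1.001\tau$ and $m\le0.0101$.

Let $\mu$ have density proportional to $\exp(F_1(z)-|z-x|^2/(2\tau))$. It is $(1/\nu)$-strongly log-concave, and $\pi_{t,x}\propto e^{F_2}\mu$ by (2.3). Let $g$ be $1$-Lipschitz with $\int g\,\mathrm d\mu=0$. Apply Lemma D.1 to the numerator below and Jensen's inequality to the denominator. For every real $\theta$,
$$
\int e^{\theta g}\mathrm d\pi_{t,x}=\frac{\int e^{\theta g+F_2}\mathrm d\mu}{\int e^{F_2}\mathrm d\mu}\le\exp\Big(\frac\nu2(|\theta|+M)^2\Big). \tag{A.1}
$$

**The case $W\le1$.** Take $\theta=\pm\nu^{-1/2}$ in (A.1) and use $\cosh y\ge1+y^2/2$. This gives
$$
\operatorname{Var}_{\pi_{t,x}}(g)\le\int g^2\mathrm d\pi_{t,x}\le2\nu\big(e^{(1+m)^2/2}-1\big)\le2\nu.
$$
Also, $\chi^2(p_{t,x}\|\pi_{t,x})\le e^{W/3}-1\le U$. The last inequality holds at $W=0$ and $W=1$, and hence in between by convexity. Cauchy–Schwarz now gives $\omega^2\le2\nu U\le3\tau U$.

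**The case $W\ge1$.** Let $\mu'$ be a probability measure with $\mathrm{KL}(\mu'\|\pi_{t,x})\le K$. Lemma D.2 and (A.1), applied to $\pm g$, give
$$
\Big|\int g\,\mathrm d\mu'\Big|\le\inf_{\theta>0}\frac{K+\nu(\theta+M)^2/2}{\theta}
=\nu M+\sqrt{2\nu K+\nu^2M^2}\le\sqrt{2\nu K}+2\nu M.
$$
Use this with $(\mu',K)=(p_{t,x},W/3)$ and with $(\mu',K)=(\pi_{t,x},0)$. Since $W\ge1$,
$$
\omega\le\sqrt{2\nu W/3}+4m\sqrt\nu\le(1+5m)\sqrt{2\nu W/3}.
$$
Therefore $\omega^2\le\frac23(1.0505)^2(1.001)\tau W\le\frac34\tau W$. The two cases prove the first claim.

The bound on $A$ follows from (2.4). Finally, $G=\int\nabla F\,\mathrm d(p_{t,x}-\pi_{t,x})$ by (2.3) and (3.2). Testing against unit vectors gives
$$
|G|\le\ell\omega+2M\,\mathrm{TV}(p_{t,x},\pi_{t,x}).
$$
Lemma D.2 gives $\mathrm{TV}^2\le1-e^{-W/3}\le U$. Squaring proves the last claim. ∎

### A.2 Proof of Lemma 5.2

Assumption 4.2 gives $\beta_1+\beta_2\le1500\cdot10^{-8}+200\cdot10^{-4}<\zeta$.

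For $g=r$ and $g=r^4$, the process $g_t(X_t)=\mathbb E^\pi[g(X_1)\mid\mathcal F_t]$ is a positive martingale on $[0,1)$. It is continuous for $t>0$. It is also continuous at $t=0$, by backward martingale convergence and Blumenthal's zero–one law, since $\mathbb P^\pi$ is equivalent to Wiener measure. Itô's formula gives
$$
\mathrm d\log g_t(X_t)=\nabla\log g_t\cdot\mathrm dB_t-\tfrac12|\nabla\log g_t|^2\mathrm dt.
$$
Put $C=\nabla W$, so that $\nabla\log(r^4)_t=C+4A$. Then
$$
\mathrm dW_t=C\cdot\mathrm dB_t-\Big(\tfrac12|C|^2+4A\cdot C+6|A|^2\Big)\mathrm dt. \tag{A.2}
$$
The paths of $W$ are continuous on $[t_0,1)$. By Lemma 5.1, the paths of $G$ are therefore locally bounded, and (5.1) is well defined.

Let $\Phi(t,w)=\beta_1(t)w+\beta_2(t)(1-e^{-w})$, so that $S_t=Z_t^ae^{\Phi(t,W_t)}$. Put
$$
y=\beta_2e^{-W},\qquad s=\beta_1+y\le\zeta.
$$
At $(t,W_t)$ we have $\partial_w\Phi=s$ and $\partial_w^2\Phi=-y$. By (5.1), (A.2), and Itô's formula,
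$$
\frac{\mathrm dS_t}{S_t}=(aG+sC)\cdot\mathrm dB_t+D\,\mathrm dt,
$$
where
$$
D=\frac{a(a-1)}2|G|^2+as\,G\cdot C+\frac{s^2-s-y}2|C|^2-4s\,A\cdot C-6s|A|^2+\partial_t\Phi.
$$

We show that $D\le0$. Use $as\,G\cdot C\le\frac12a^2|G|^2+\frac12s^2|C|^2$ and $a\le5$, and then split $s=\beta_1+y$:
$$
\begin{aligned}
D\le23|G|^2+\partial_t\Phi
&+\beta_1\Big(-\frac{1-2s}2|C|^2-4A\cdot C-6|A|^2\Big)\\
&+y\Big(-(1-s)|C|^2-4A\cdot C-6|A|^2\Big).
\end{aligned}
$$
Maximize each bracket over $C$. Since $s\le1/40$, the two brackets are at most
$$
\Big(\frac8{1-2s}-6\Big)|A|^2\le\frac52|A|^2
\qquad\text{and}\qquad
\Big(\frac4{1-s}-6\Big)|A|^2\le0,
$$
respectively. Lemma 5.1 gives
$$
\begin{aligned}
23|G|^2+\tfrac52\beta_1|A|^2&\le(46+750)\ell^2\omega^2+184M^2U\\
&\le597\ell^2\tau W+(2388\ell^2\tau+184M^2)U.
\end{aligned}
$$
On the other hand,
$$
\partial_t\Phi=-600\ell^2\tau W-(2400\ell^2\tau+200M^2)U.
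$$
Hence $D\le0$. ∎

### A.3 Proof of Theorem 4.1

Expectations are under $\mathbb P^\pi$, and we omit the argument $X_{t_0}$. Since $U\le W$ and $\beta_1+\beta_2\le\zeta$,
$$
S_{t_0}\le(r_{t_0})^ae^{\zeta W_{t_0}}=(r_{t_0})^{(1-\zeta)b}\big((r^4)_{t_0}\big)^{\zeta}.
$$
Let $\sigma$ be a stopping time with values in $[t_0,1)$. Lemma 5.2, Fatou's lemma, and Hölder's inequality give
$$
\mathbb EZ_\sigma^a\le\mathbb ES_\sigma\le\mathbb ES_{t_0}\le\big(\mathbb E(r_{t_0})^b\big)^{1-\zeta}\Big(\int r^4\mathrm d\pi\Big)^{\zeta}. \tag{A.3}
$$
For $a=b=4$, the right-hand side is at most $\int r^4\mathrm d\pi<\infty$.

Extend $Z$ to $[0,t_0]$ by $Z_t=r_t(X_t)$. By (2.4), (3.2), and (5.1), $Z$ is the stochastic exponential of $\int(u_p-b_\pi)\cdot\mathrm dB$ on $[0,1)$. By (A.3), its stopped values are bounded in $L^4$. Thus $Z$ is a uniformly integrable martingale, with a limit $Z_1$ of mean one.

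By Lemma D.4, the coordinate process under $Z_1\mathbb P^\pi$ solves (1.1) with drift $u_p$, and this solution is unique in law. Its paths are continuous on $[0,1]$, because $Z_1\mathbb P^\pi\ll\mathbb P^\pi$.

The terminal law has density $\mathbb E[Z_1\mid X_1=z]$ with respect to $\pi$. Jensen's inequality, Fatou's lemma, and (A.3) yield
$$
\int\Big(\frac{\mathrm d\mathcal Tp}{\mathrm d\pi}\Big)^a\mathrm d\pi\le\big(\mathbb E(r_{t_0})^b\big)^{1-\zeta}\Big(\int r^4\mathrm d\pi\Big)^{\zeta}. \tag{A.4}
$$
If $t_0>0$, then $X_{t_0}/t_0$ has law $p*\gamma_h$ under $\mathbb P^p$ and law $\pi*\gamma_h$ under $\mathbb P^\pi$. Consequently,
$$
\log\mathbb E(r_{t_0})^b=(b-1)\,\mathsf R_b(p*\gamma_h\|\pi*\gamma_h).
$$
If $t_0=0$, both sides vanish. Taking logarithms in (A.4) proves (4.1). ∎

## B Proofs of the Convergence Bounds

### B.1 Proof of Lemma 5.3

If $t_0=0$, then $r_{t_0}=1$ and both claims are immediate. Let $t_0>0$.

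We may assume that $r$ is bounded above and bounded away from zero. To recover the general case, clip $r$ to $[1/n,n]$ and normalize. These densities and their conditional expectations converge in $L^4$. Part (ii) passes to the limit directly, and part (i) passes by Fatou's lemma along a subsequence.

By Lemma D.3, the law of $X_t$ under $\mathbb P^\pi$ satisfies the same functional inequality as $\pi$, with constant
$$
\alpha_t=\big(t^2/\alpha+t(1-t)\big)^{-1}.
$$
The substitution $v=(1-t)/t$ gives $\int_{t_0}^1\alpha_t\,\mathrm dt=\log(1+\alpha h)$.

For a continuously differentiable exponent $q=q(t)>1$, put
$$
N(t)=\mathbb E^\pi(r_t)^q,\qquad I(t)=\mathbb E^\pi\big[(r_t)^{q-2}|\nabla r_t|^2\big].
$$
Apply Itô's formula to the bounded martingale $r_t(X_t)$, which tends to $r(X_1)$ as $t\to1$. It shows that $N$ is absolutely continuous, with
$$
N'=q'\,\mathbb E^\pi[(r_t)^q\log r_t]+\tfrac12q(q-1)I.
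$$

(i) Choose $q'=-\alpha_t(q-1)$ with $q(1)=4$, so that $q(t_0)=4+3\alpha h$. The log-Sobolev inequality gives $\operatorname{Ent}((r_t)^q)\le q^2I/(2\alpha_t)$. Hence
$$
\frac{\mathrm d}{\mathrm dt}\frac{\log N}{q}=\frac{q'\operatorname{Ent}((r_t)^q)}{q^2N}+\frac{(q-1)I}{2N}\ge0.
$$
Integrating over $[t_0,1]$ and using monotonicity of $L^b$ norms proves the claim.

(ii) Choose $q=4$, so that $N'=6I$. The Poincaré inequality gives $\operatorname{Var}((r_t)^2)\le4I/\alpha_t$. Since $\mathbb E^\pi r_t=1$, Hölder's inequality gives $\mathbb E^\pi(r_t)^2\le N^{1/3}$. Therefore
$$
N'\ge\tfrac32\alpha_t(N-N^{2/3}),\qquad\text{that is,}\qquad (N^{1/3}-1)'\ge\tfrac12\alpha_t(N^{1/3}-1).
$$
Integrating over $[t_0,1]$ proves the claim. ∎

### B.2 Proof of Theorem 4.2

**Part (i).** Since $u_\pi=b_\pi$, the target is a fixed point. Write $p_k=r^{(k)}\pi$. Under $\mathbb P^\pi$, let
$$
H_k=r^{(k)}(X_1),\qquad \overline H_k=\mathbb E[H_k\mid X_{t_0}]=r^{(k)}_{t_0}(X_{t_0}).
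$$
By (A.4) with $a=b=4$ and the weighted arithmetic–geometric mean inequality,
$$
\mathbb EH_{k+1}^4\le\mathbb EH_k^4-(1-\zeta)\big(\mathbb EH_k^4-\mathbb E\overline H_k^4\big).
$$
For $x,y\ge0$,
$$
x^4-y^4-4y^3(x-y)=(x-y)^2(x^2+2xy+3y^2)\ge(x-y)^4.
$$
Thus $\mathbb EH_k^4-\mathbb E\overline H_k^4\ge\mathbb E|H_k-\overline H_k|^4$. Summing over $k$ shows that $(H_k)$ is bounded in $L^4$ and that $H_k-\overline H_k\to0$ in $L^4$. If $t_0=0$, then $\overline H_k=1$, and convergence follows.

Suppose that $t_0>0$. Every subsequence has a further subsequence along which $r^{(k)}$ converges weakly in $L^4(\pi)$. By (2.1), each $\pi_{t_0,x}$ has bounded density with respect to $\pi$. Hence $r^{(k)}_{t_0}(x)$ converges for every $x$ along this subsequence. It follows that $\overline H_k$ and $H_k$ converge in probability to a common limit.

This limit is almost surely a function of $X_{t_0}$ and also a function of $X_1$. The pair $(X_{t_0},X_1)$ has a positive Lebesgue density, so Fubini's theorem shows that the limit is constant. Boundedness in $L^4$ upgrades the convergence to $L^3$. The constant is one, because $\mathbb EH_k=1$.

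The whole sequence $r^{(k)}$ therefore tends to one in $L^3(\pi)$, which gives $\mathsf R_3(p_k\|\pi)\to0$. Applying this to a fixed point $p_0\in\mathcal D$ shows that $p_0=\pi$.

**Part (ii).** Inequality (1.3), convexity of the exponential, and Lemma 5.3(ii) give
$$
e^{\mathsf R_4(\mathcal Tp\|\pi)}-1\le\Big(\zeta+\frac{1-\zeta}{\sqrt{1+\alpha h}}\Big)\big(e^{\mathsf R_4(p\|\pi)}-1\big).
$$
We have $\alpha h\ge\lambda$, and $(1+\lambda)^{-1/2}\le1-\lambda/3$ for $0\le\lambda\le1/2$. The factor is thus at most $1-\lambda/4$.

**Part (iii).** Take $b=4+\lambda/(1-\zeta)$. Then $b\le\min\{5,4+3\alpha h\}$ and $a=4+\lambda$. Lemma 5.3(i) and (A.4) give
$$
\Big\|\frac{\mathrm d\mathcal Tp}{\mathrm d\pi}\Big\|_{L^a(\pi)}\le\Big\|\frac{\mathrm dp}{\mathrm d\pi}\Big\|_{L^4(\pi)}.
$$
Taking logarithms,
$$
\mathsf R_a(\mathcal Tp\|\pi)\le\frac{3a}{4(a-1)}\,\mathsf R_4(p\|\pi)=\Big(1-\frac{\lambda}{4(3+\lambda)}\Big)\mathsf R_4(p\|\pi).
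$$
Since $\lambda\le1/2$, this proves (4.2). The rate follows from $\mathsf R_4\le\mathsf R_{4+\lambda}$. ∎

### B.3 Proof of Corollary 4.1

The eigenvalues of $\nabla^2F=I_d-\nabla^2V$ lie in $[1-L,1-\alpha]\subset[-L,L]$. Thus Assumptions 4.1 and 4.2 hold with $\ell=L$ and $M=0$. By Lemma D.1, $\pi$ satisfies $\mathrm{LSI}(\alpha)$, so $\lambda=10^{-4}/\kappa$.

The bounds $\frac\alpha2|z-z_*|^2\le V(z)-V(z_*)\le\frac L2|z-z_*|^2$ give $\mathrm dp_0/\mathrm d\pi\le\kappa^{d/2}$. Hence $\mathsf R_4(p_0\|\pi)\le\frac d2\log\kappa$. Apply Theorem 4.2(iii). ∎

### B.4 Proof of Theorem 4.3

Suppose inductively that $p_k\in\mathcal D$, and write $\mu=\mathcal Tp_k$. Put $q=4(3+\lambda)/\lambda$, so that $q\le14/\lambda$ and $4/q+3/(3+\lambda)=1$. Hölder's inequality gives
$$
\begin{aligned}
\int\Big(\frac{\mathrm dp_{k+1}}{\mathrm d\pi}\Big)^4\mathrm d\pi
&=\int\Big(\frac{\mathrm dp_{k+1}}{\mathrm d\mu}\Big)^4\Big(\frac{\mathrm d\mu}{\mathrm d\pi}\Big)^3\mathrm d\mu\\
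&\le\Big[\int\Big(\frac{\mathrm dp_{k+1}}{\mathrm d\mu}\Big)^q\mathrm d\mu\Big]^{4/q}
\Big[\int\Big(\frac{\mathrm d\mu}{\mathrm d\pi}\Big)^{4+\lambda}\mathrm d\pi\Big]^{3/(3+\lambda)}.
\end{aligned}
$$
Take logarithms and use (4.2):
$$
\mathsf R_4(p_{k+1}\|\pi)\le\tfrac43\mathsf R_q(p_{k+1}\|\mu)+\mathsf R_{4+\lambda}(\mu\|\pi)
\le\tfrac43\eta+(1-\lambda/14)\,\mathsf R_4(p_k\|\pi).
$$
In particular, $p_{k+1}\in\mathcal D$. Summing the geometric series proves the bound, since $56/3<19$.

For the last claim, the path law with drift $\widehat u_k$ has density $\exp(J_1-\langle J\rangle_1/2)$ with respect to the path law with drift $u_{p_k}$. Here $J$ is a continuous martingale with $\langle J\rangle_1\le\varepsilon^2$. For every $n>1$, the $n$th moment of this density is at most $\exp(n(n-1)\varepsilon^2/2)$. Data processing gives $\mathsf R_n(p_{k+1}\|\mu)\le n\varepsilon^2/2$. Take $n=14/\lambda$. ∎

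## C Proof of Proposition 6.1

Let $p=\mathcal N(m,1/\alpha)$ and $n_t=t+\alpha(1-t)$. By (2.1),
$$
\operatorname{mean}(p_{t,x})=\frac{x+\alpha(1-t)m}{n_t},\qquad b_p(t,x)=\frac{(1-\alpha)x+\alpha m}{n_t}.
$$
We have $F'(z)=(1-\alpha)z$ and $1-n_t=(1-\alpha)(1-t)$. Hence (3.2) gives
$$
u_p=b_p-\alpha m\,\mathbf 1\{t\ge t_0\}.
$$

Drive the two linear equations with drifts $u_p$ and $b_p$ by the same Brownian motion. Their difference $\Delta_t$ is deterministic. Since $n_t'=1-\alpha$, it satisfies
$$
\Big(\frac{\Delta_t}{n_t}\Big)'=-\frac{\alpha m}{n_t}\,\mathbf 1\{t\ge t_0\},\qquad\Delta_0=0.
$$
The equation with drift $b_p$ has terminal law $p$, and $n_1=1$. This proves the formula for $\varrho$.

On the window, $n_t\ge1-\delta$, which gives $\varrho\ge1-\alpha h$. If $\delta\ell\ge7$, then $\alpha=1+\ell$, and
$$
\varrho=1-\frac{1+\ell}{\ell}\log(1+\delta\ell)<1-\log8<-1.\qquad∎
$$

## D Auxiliary Results

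**Lemma D.1 (Bakry–Émery criterion and Herbst argument; Bakry et al., 2014, Chapter 5).** *Let $\mu\propto e^{-\Psi}$, where $\Psi(z)-|z|^2/(2\nu)$ is convex. Then $\mu$ satisfies $\mathrm{LSI}(1/\nu)$, and every Lipschitz function $g$ satisfies*
$$
\log\int e^g\mathrm d\mu\le\int g\,\mathrm d\mu+\frac\nu2\operatorname{Lip}(g)^2.
$$

**Lemma D.2 (Gibbs variational inequality; Bretagnolle and Huber, 1979).** *If $\mathrm{KL}(\mu'\|\mu)<\infty$ and $\int e^{|g|}\mathrm d\mu<\infty$, then*
$$
\int g\,\mathrm d\mu'\le\mathrm{KL}(\mu'\|\mu)+\log\int e^g\mathrm d\mu.
$$
*Moreover, $\mathrm{TV}(\mu',\mu)^2\le1-e^{-\mathrm{KL}(\mu'\|\mu)}$.*

**Lemma D.3 (Convolution; Chafaï, 2004).** *Let $X$ and $X'$ be independent, with laws satisfying $\mathrm{LSI}(\alpha)$ and $\mathrm{LSI}(\alpha')$. Then the law of $sX+s'X'$ satisfies the log-Sobolev inequality with constant $(s^2/\alpha+s'^2/\alpha')^{-1}$. The same statement holds for the Poincaré inequality. The standard Gaussian satisfies both inequalities with constant one.*

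**Lemma D.4 (Girsanov's theorem and uniqueness; Karatzas and Shreve, 1991, Theorem 3.5.1 and Proposition 5.3.10).** *Suppose that the stochastic exponential $Z$ of $\int v\cdot\mathrm dB$ is a martingale on $[0,T]$ under $\mathbb P$. Then $B-\int v\,\mathrm dt$ is a Brownian motion on $[0,T]$ under $Z_T\mathbb P$. Any two weak solutions of (1.1) on $[0,T]$ with $\int_0^T|u(t,Y_t)|^2\mathrm dt<\infty$ almost surely have the same law.*
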